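# On the Ranks and Singular Values of Diverging Factors in the CANDECOMP/PARAFAC Model

Claude

*Autonomous unpublished manuscript*

When the CANDECOMP/PARAFAC (CP) model has no optimal solution, some factors diverge and the smallest singular value of each normalized parameter matrix tends to zero. We determine how far this statement can be improved, for real arrays with $N\ge3$ modes. Consider a group of $m$ factors whose sum stays bounded while $\Delta$, the smallest norm of a nonempty proper subsum, tends to infinity. We show that the singular values of its normalized parameter matrices satisfy $\sigma_{i_1}(A_1)\cdots\sigma_{i_N}(A_N)=O(1/\Delta)$ whenever $\sum_n(i_n-1)=m-1$. We also show that no further bounds by powers of $\Delta$ hold. For all decay rates compatible with these inequalities, there is an $m\times\cdots\times m$ array without an optimal $m$-factor solution that has a minimizing sequence whose singular values decay no faster. In particular, for three-way arrays, three positive integers can occur as the limiting ranks of a group of $m$ diverging factors if and only if their sum is at most $m+1$.

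Key words: Candecomp, Parafac, degeneracy, diverging components, singular values, Puiseux series.

## 1. Introduction

The CANDECOMP/PARAFAC (CP) model of Carroll and Chang (1970) and Harshman (1970) represents an $N$-way array as a sum of $R$ outer products and a residual,

$$
\underline X=\sum_{r=1}^R d_r\,a_{1r}\circ\cdots\circ a_{Nr}+\underline E. \tag{1}
$$

The vectors $a_{nr}$ have unit length and form the columns of the parameter matrices $A_1,\dots,A_N$. The $r$th term is called a factor, and $|d_r|$ is its magnitude. The parameters $\theta$ are chosen to minimize $f(\theta)=\|\underline E\|^2$. All data and parameters are real, and $N\ge3$.

The infimum of $f$ need not be attained (De Silva & Lim, 2008). Attempts to fit the model then end in "degeneracy": very large factors that nearly cancel (Kruskal, Harshman, & Lundy, 1989; Stegeman, 2006). For three-way arrays, Krijnen, Dijkstra, and Stegeman (2008) proved that this is unavoidable. If there is no optimal solution, then along every minimizing sequence some magnitudes diverge (their Theorem 1), and the smallest singular value of each $A_n$ tends to zero (their Corollary 2). They proposed to monitor these singular values. They also noted that their corollary is trivial for a matrix whose columns are dependent to begin with.

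This leaves open what happens to the other singular values. In practice, the factors in a diverging group usually become proportional in every mode, so that the limiting ranks of the group are $(1,1,1)$. Stegeman and De Lathauwer (2011) proved this for two factors, and for almost all limit arrays with three factors. They also constructed groups of three, four, and six factors with limiting ranks $(2,1,1)$, $(2,2,1)$, and $(2,2,2)$. As far as we know, neither the possible ranks for a group of arbitrary size nor the possible rates of decay have been determined.

There is a related theory for sums that vanish exactly. By the splitting theorem of Lovitz and Petrov (2023), a vanishing sum of $R$ outer products has a vanishing nonempty proper subsum whenever $\sum_n(\operatorname{rank}A_n-1)\ge R-1$. See also the version of Kneser's theorem for codes in Mirandola and Zémor (2015). These theorems do not settle the question for diverging groups. Dividing a group by its largest magnitude does give a vanishing sum in the limit. But that sum retains only the fastest factors, and its vanishing subsums may come from subsums that diverge more slowly.

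Existing perturbation results describe the neighborhood of a well-behaved solution. Bhaskara, Charikar, and Vijayaraghavan (2014) treat bounded solutions under a robust Kruskal condition. Evert and De Lathauwer (2022) treat solutions in which two matrices have full column rank. Taveira Blomenhofer and Lovitz (2026) show that rank and border rank agree under Kruskal's condition.

Here we determine the possible limiting ranks and the slowest possible rates. In Section 3, we prove a family of inequalities for the singular values of an arbitrary CP solution, with no restriction on its magnitudes. The corollary of Krijnen et al. corresponds to the $N$ extreme members of this family. In Section 4, we construct arrays without an optimal solution which show that the family is complete. Section 5 discusses the results and their limitations. We begin by fixing notation.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or array, $*$ for the element-wise product, and a prime for transposition (without conjugation). For a matrix $A$ with $R$ columns, $\sigma_1(A)\ge\dots\ge\sigma_R(A)$ are the square roots of the eigenvalues of $A'A$. If the columns have unit length, then $1\le\sigma_1(A)\le R^{1/2}$. We write $u\asymp v$ if each of $u$ and $v$ is at most a constant times the other.

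For $S\subseteq\{1,\dots,R\}$, let $\underline Y_S$ be the sum of the factors with indices in $S$. Let $\underline Y$ be the sum of all factors. If $1_S$ is the indicator vector of $S$, then

$$
\|\underline Y_S\|^2=(1_S*d)'\,(A_1'A_1*\cdots*A_N'A_N)\,(1_S*d). \tag{2}
$$

For a set $G$ of at least two indices, let $A_{n,G}$ consist of the columns of $A_n$ in $G$, and put

$$
\Delta_G=\min\{\|\underline Y_S\| : \emptyset\ne S\subsetneq G\}.
$$

We omit $G$ when it contains all indices.

A sequence of solutions is *minimizing* if $f$ decreases to its infimum along it. A set $G$ is a *group* of diverging factors if $\|\underline Y_G\|$ stays bounded and $\Delta_G\to\infty$. This is the notion of Stegeman and De Lathauwer (2011), with the explicit requirement that a group cannot be split into smaller ones.

A tuple $(i_1,\dots,i_N)$ of positive integers is *critical* for $m$ if

$$
\sum_{n=1}^N(i_n-1)=m-1. \tag{3}
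$$

For three-way arrays, this reads $i_1+i_2+i_3=m+2$.

## 3. When Factors Diverge

Our first result holds for every CP solution.

**Theorem 1.** *For $N\ge3$ and $R\ge2$, there is a constant $\kappa$, depending only on $N$ and $R$, with the following property. For all matrices $A_1,\dots,A_N$ with $R$ columns of unit length, all $d\in\mathbb R^R$, and all tuples that are critical for $R$,*

$$
\Delta\cdot\sigma_{i_1}(A_1)\cdots\sigma_{i_N}(A_N)\le\kappa\,\|\underline Y\|. \tag{4}
$$

For $\underline Y=0$, this is the consequence of the splitting theorem quoted in the Introduction. Our proof uses a different idea. We vary test vectors in modes $2,\dots,N$ while keeping their element-wise product almost constant. A count of dimensions shows that the test vectors can be made arbitrarily large in this way. The rates at which their entries then grow divide the factors into classes, and each class has a small sum.

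Puiseux series make this precise. For a field $\mathbb F$, let $\mathbb F\{t\}$ be the field of formal series $\sum_q c_qt^q$ with $c_q\in\mathbb F$, whose rational exponents are bounded below and have a common denominator. The *order* of a nonzero series is its smallest exponent with a nonzero coefficient. We use the following standard facts (Basu, Pollack, & Roy, 2006, Chapter 2).

**Lemma 1.** *If $\mathbb F$ is a real closed field, then so is $\mathbb F\{t\}$, where the sign of a series is that of its leading coefficient. A first-order statement built from polynomial equations and inequalities with rational coefficients that holds in $\mathbb R$ holds in every real closed field.*

**Lemma 2.** *Let $\mathbb F$ be real closed and let $\rho\in\mathbb F$ be positive. Suppose that $b$ polynomials over $\mathbb F[\sqrt{-1}]$ in $a>b$ variables vanish at the origin. Then they have a common zero $h$ with $\sum_l\big((\operatorname{Re}h_l)^2+(\operatorname{Im}h_l)^2\big)=\rho^2$.*

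Proof: Let $\mathbb F=\mathbb R$. If there is no common zero on the sphere of radius $\rho$, the common zeros inside it form a compact analytic subset of $\mathbb C^a$. Such a set is finite, so the origin is an isolated zero. This is impossible, because the zero set has dimension at least $a-b$ at each of its points (see Chirka, 1989, Chapter 1, for both facts). For fixed $a$, $b$, and degrees, the assertion is a first-order statement about real and imaginary parts. Hence, Lemma 1 gives the general case. □

We work with the two fields

$$
\mathbb K=\mathbb C\{t\}\ \subset\ \mathbb L=(\mathbb C\{z\})\{t\}.
$$

Note that $\mathbb L$ is obtained by adjoining $\sqrt{-1}$ to the real closed field $(\mathbb R\{z\})\{t\}$.

An element of $\mathbb L$ is *integral* if it contains no negative powers of $t$. Its coefficient of $t^0$ is then denoted by a bar. An integral element $\xi$ with $\bar\xi\neq0$ has an integral inverse, and is called a *unit*. Vectors, matrices, and arrays are integral if their entries are. The ring of integral elements of $\mathbb K$ is denoted by $\mathcal O$.

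On $\mathbb C\{z\}$, let $\partial=z\,d/dz$, and let $\operatorname{ct}$ take the coefficient of $z^0$. We apply both maps to an element of $\mathbb L$ by applying them to the coefficient of each power of $t$. Then $\partial:\mathbb L\to\mathbb L$ is a derivation, and $\operatorname{ct}$ maps $\mathbb L$ to $\mathbb K$. Both maps are $\mathbb K$-linear and preserve integrality, and $\operatorname{ct}(\partial\xi)=0$ for all $\xi$.

**Lemma 3.** *If $\xi\in\mathbb L$ is a unit, then $\operatorname{ct}(\partial\xi/\xi)$ equals the order in $z$ of $\bar\xi$.*

Proof: Write $\xi=\bar\xi(1+\zeta)$, where $\zeta$ contains only positive powers of $t$. The series $\log(1+\zeta)$ belongs to $\mathbb L$, and

$$
\partial\xi/\xi=\partial\bar\xi/\bar\xi+\partial\log(1+\zeta).
$$

The map $\operatorname{ct}$ annihilates the last term. If $\bar\xi$ has order $q$, then $\partial\bar\xi/\bar\xi$ equals $q$ plus positive powers of $z$. □

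Lemma 3 is a residue computation. Residues of logarithmic derivatives are a classical source of rational relations; see, for instance, Ax (1971). The next lemma is the main step.

**Lemma 4.** *Let $(i_1,\dots,i_N)$ be critical for $R\ge2$. For each $n$, let $B_n$ be an $R\times R$ matrix over $\mathcal O$, with columns $b_{nr}$, such that $\bar B_n$ has rank at least $i_n$ and no zero column. For $d\in\mathbb K^R$, put*

$$
\underline Z_S=\sum_{r\in S}d_r\,b_{1r}\circ\cdots\circ b_{Nr}.
$$

*If the full sum $\underline Z$ is integral, then $\underline Z_S$ is integral for some nonempty proper subset $S$.*

Proof: If some $d_r$ is integral, take $S=\{r\}$. We therefore assume that every $d_r$ has negative order.

*Step 1: a module.* For $y=(y_2,\dots,y_N)$ with $y_n\in\mathbb L^R$, define the multilinear map

$$
\Phi(y)=d*B_2'y_2*\cdots*B_N'y_N .
$$

Then $B_1\Phi(y)$ is the contraction of $\underline Z$ with $y_2,\dots,y_N$. Hence, it is integral whenever $y$ is.

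Let $M\subset\mathbb K^R$ be the $\mathcal O$-module generated by the standard basis vectors and by the vectors $\Phi(y)$ in which each $y_n$ is a standard basis vector. Then

$$
B_1M\subseteq\mathcal O^R. \tag{5}
$$

We will find a non-constant vector $\nu\in\mathbb Q^R$ with $\nu*M\subseteq M$.

*Step 2: a large solution of a polynomial system.* Choose an $i_1\times i_1$ submatrix of $B_1$ whose determinant is a unit, and let $T$ be its set of column indices. For $n\ge2$, choose a set $T_n$ indexing $i_n$ linearly independent rows of $\bar B_n$.

Fix $y^0$ with entries in $\mathbb C$ such that no entry of any $\bar B_n'y_n^0$ is zero. Almost every $y^0$ qualifies, since the $\bar B_n$ have no zero columns. Consider the equations

$$
\begin{aligned}
\Phi(y^0+h)_r&=\Phi(y^0)_r &&(r\notin T),\\
(B_n'h_n)_1&=0 &&(n=2,\dots,N-1),
\end{aligned} \tag{6}
$$

in $h=(h_2,\dots,h_N)$, where $h_n$ is zero outside $T_n$. There are $R-i_1+N-2$ equations. By (3), there are $i_2+\dots+i_N=R-i_1+N-1$ unknowns. Moreover, $h=0$ is a solution.

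By Lemma 2, there is a solution $h$ over $\mathbb L$ whose real and imaginary parts have sum of squares $z^{-2}$. Leading terms cannot cancel in a sum of real squares. Hence, $h$ is integral, and some entry of $\bar h$ has negative order in $z$. Put

$$
y=y^0+h,\qquad v_n=B_n'y_n,\qquad v_n^0=B_n'y_n^0,\qquad \mu=\Phi(y)-\Phi(y^0).
$$

*Step 3: the growth rates.* The vector $\mu$ is zero outside $T$, and $B_1\mu$ is integral. The submatrix chosen in Step 2 has an integral inverse, so $\mu$ is integral. Dividing $\mu_r$ by $d_r$, which has negative order, gives

$$
\prod_{n=2}^N\bar v_{nr}=\prod_{n=2}^N\bar v^0_{nr}\in\mathbb C\setminus\{0\}\qquad(r=1,\dots,R). \tag{7}
$$

Thus every $v_{nr}$ is a unit. Let $\nu_{nr}\in\mathbb Q$ be the order in $z$ of $\bar v_{nr}$. By (6), $\nu_{n1}=0$ for $2\le n\le N-1$. By (7), also $\nu_{N1}=0$.

Now fix an $n$ for which $\bar h_n$ has an entry of negative order. The rows of $\bar B_n$ in $T_n$ are independent over $\mathbb C$. Hence, $\bar B_n'\bar h_n$ has an entry of negative order, and so does $\bar v_n=\bar v_n^0+\bar B_n'\bar h_n$. It follows that $\nu=(\nu_{n1},\dots,\nu_{nR})'$ is not constant.

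*Step 4: taking the residue.* Let $\lambda$ be the integral vector with entries $\partial v_{nr}/v_{nr}$. Since $\partial v_n=B_n'\partial y_n$, we have

$$
\lambda*\Phi(y^0)=\Phi(y_2,\dots,\partial y_n,\dots,y_N)-\lambda*\mu .
$$

By multilinearity, the right-hand side is a combination of the generators of $M$ with integral coefficients from $\mathbb L$. The generators and $\Phi(y^0)$ have entries in $\mathbb K$. Applying the $\mathbb K$-linear map $\operatorname{ct}$ and Lemma 3 therefore gives

$$
\nu*\Phi(y^0)\in M. \tag{8}
$$

*Step 5: one vector $\nu$ suffices.* We have shown that almost every $y^0$ satisfies (8) for some non-constant $\nu\in\mathbb Q^R$. For fixed $\nu$, the map sending $y^0$ to $\nu*\Phi(y^0)$ modulo $M$ is $\mathbb C$-multilinear. If this map is not identically zero, its zeros lie in the zero set of a nonzero polynomial, which has measure zero.

There are only countably many $\nu$. Hence, one non-constant $\nu$ satisfies (8) for all $y^0$. Since also $\nu*\mathcal O^R\subseteq\mathcal O^R$, we obtain $\nu*M\subseteq M$.

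Let $S=\{r:\nu_r=\nu_1\}$, a nonempty proper subset. By interpolation, $1_S$ is a polynomial in $\nu$ with rational coefficients, evaluated element-wise. Therefore $1_S*M\subseteq M$. By (5), $B_1(1_S*\Phi(y))$ is integral whenever each $y_n$ is a standard basis vector. These vectors are the mode-1 fibers of $\underline Z_S$. □

Proof of Theorem 1: There are finitely many critical tuples, so we may fix one. We may also assume that $s_n=\sigma_{i_n}(A_n)>0$ for all $n$.

Write $A_n'A_n=Q_n\Sigma_n^2Q_n'$, with $Q_n$ orthogonal and $\Sigma_n$ the diagonal matrix of ordered singular values. Obtain $\widehat\Sigma_n$ from $\Sigma_n$ by replacing its first $i_n$ diagonal entries by 1 and dividing the others by $R^{1/2}$. Put $B_n=\widehat\Sigma_nQ_n'$. Since $s_n\le\sigma_1(A_n)\le R^{1/2}$, comparison of the diagonal entries gives, in the positive semidefinite order,

$$
R^{-1}A_n'A_n\ \preceq\ B_n'B_n\ \preceq\ s_n^{-2}A_n'A_n. \tag{9}
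$$

In particular, the $R\times R$ matrices $B_n$ have the following property.

(P) The entries of $B_n$ lie in $[-1,1]$, its first $i_n$ rows are orthonormal, and its columns have squared length at least $1/R$.

Define $\underline Z_S$ from the $B_n$ and $d$ as in Lemma 4. The Hadamard product of positive semidefinite matrices is monotone in each argument (Schur, 1911). Hence, (2) and (9) give

$$
\|\underline Y_S\|\le R^{N/2}\|\underline Z_S\|,\qquad s_1\cdots s_N\|\underline Z\|\le\|\underline Y\|.
$$

It therefore suffices to find a constant $\kappa_0$ such that $\min_S\|\underline Z_S\|\le\kappa_0\|\underline Z\|$ for all $d$ and all $B_n$ with property (P). Here and below, $S$ runs over the nonempty proper subsets.

Suppose that there is no such constant. By rescaling $d$, we find for every $\varepsilon>0$ a vector $d$ and matrices $B_n$ with property (P) such that

$$
\|\underline Z\|^2\le1,\qquad \varepsilon^2\|\underline Z_S\|^2\ge1\quad\text{for all }S. \tag{10}
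$$

This is a first-order statement. By Lemma 1, it holds in $\mathbb R\{t\}$, where we take $\varepsilon=t$. By (P), the resulting $B_n$ are integral, and $\bar B_n$ has $i_n$ orthonormal rows and no zero column. By (10), $\underline Z$ is integral and no $\underline Z_S$ is. This contradicts Lemma 4. □

We now apply Theorem 1 to degeneracies.

**Corollary 1.** *Suppose that $f$ does not attain its infimum. Every minimizing sequence has a subsequence along which the $A_n$ converge and the factors are partitioned into bounded single factors and at least one group. For each group $G$, with $m=|G|$,*

$$
\sigma_{i_1}(A_{1,G})\cdots\sigma_{i_N}(A_{N,G})=O(1/\Delta_G) \tag{11}
$$

*for every tuple that is critical for $m$. The ranks $\rho_n$ of the limits of the $A_{n,G}$ satisfy*

$$
\sum_{n=1}^N(\rho_n-1)\le m-2. \tag{12}
$$

Proof: The norm $\|\underline Y\|\le\|\underline X\|+f^{1/2}$ is bounded. Pass to a subsequence along which the $A_n$ converge and each $\|\underline Y_S\|$ either is bounded or tends to infinity.

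If a set and one of its subsets have bounded sums, then so does their difference. By repeated splitting, we can therefore partition the indices into minimal nonempty sets with bounded sums. Those with at least two elements are groups. If there were none, a further subsequence would converge to an optimal solution, as in Theorem 1 of Krijnen et al. (2008).

Theorem 1 applied to the factors in $G$ gives (11). If (12) fails, there is a critical tuple with $i_n\le\rho_n$ for all $n$. For this tuple the left-hand side of (11) has a positive limit, a contradiction. □

The proof of (11) and (12) uses only the definition of a group, so both hold for any group in any sequence along which the $A_{n,G}$ converge.

The tuple $(m,1,\dots,1)$ and its permutations show that the smallest singular value of each $A_n$ tends to zero. This is the conclusion of Krijnen et al. The other tuples give more. In a three-way group of $m$ factors, at least $2m-1$ of the $3m$ singular values tend to zero, where the earlier result guarantees three. For any $N$, the factors of the group become proportional in all modes except at most $m-2$.

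## 4. Arrays for Which the Bounds Are Attained

To describe rates of decay, we define a *profile* for $m\ge2$ to be a collection of exponents

$$
0=\alpha_{n1}\le\alpha_{n2}\le\dots\le\alpha_{nm}\le\infty\qquad(n=1,\dots,N).
$$

The exponent $\alpha_{ni}$ stands for $\sigma_i(A_{n,G})\asymp\Delta_G^{-\alpha_{ni}}$, where $\Delta_G^{-\infty}=0$. A profile is *admissible* if

$$
\alpha_{1i_1}+\dots+\alpha_{Ni_N}\ge1 \tag{13}
$$

for every tuple that is critical for $m$. An admissible profile is *tight* if, for all $n$ and $i$, equality holds in (13) for some critical tuple with $i_n=i$. No exponent of a tight profile can be lowered without losing admissibility.

**Lemma 5.** *For every admissible profile $\beta$, there is a tight profile $\alpha$ with $\alpha_{ni}\le\beta_{ni}$ for all $n$ and $i$.*

Proof: Start with $\alpha_{ni}=\min(1,\beta_{ni})$, which is admissible. Fix a mode $n$. Let $\tau(i)$ be the minimum of $\sum_{l\ne n}\alpha_{li_l}$ over the critical tuples with $i_n=i$.

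The function $\tau$ is non-increasing, because raising $i_n$ allows another index to be lowered. Taking all other indices but one equal to 1 shows that $\tau(i)\le1$. Admissibility gives $\alpha_{ni}\ge1-\tau(i)$, and in particular $\tau(1)=1$.

Replacing $\alpha_{ni}$ by $1-\tau(i)$ for all $i$ therefore yields an admissible profile with no larger exponents. In this profile, every index of mode $n$ occurs in an equality. Do this for $n=1,\dots,N$ in turn. An equality in (13) persists when exponents are lowered and admissibility is kept. Hence, the final profile is tight. □

The following construction starts from a Vandermonde relation, of the kind used by Derksen (2013) to show that Kruskal's uniqueness condition is sharp. We scale its coordinates by powers of a parameter, as is customary for degenerations of tensors (Strassen, 1987).

**Theorem 2.** *Let $\alpha$ be an admissible profile for $m\ge2$, and let $R=m$. There are an $m\times\cdots\times m$ array $\underline X$ and CP solutions $\theta(t)$, $0<t\le1$, such that, as $t\downarrow0$, the criterion $f(\theta(t))$ decreases to zero, all factors form one group, and*

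$$
\Delta\asymp t^{-1},\qquad |d_r|\asymp t^{-1},\qquad \sigma_i(A_n)\asymp t^{\alpha_{ni}}\qquad\text{for all }r,\ n,\ i. \tag{14}
$$

*If $\alpha$ is tight, then $\underline X$ has no optimal CP solution with $m$ factors.*

Proof: For distinct real numbers $x_1,\dots,x_m$, put

$$
w_r=\prod_{s\ne r}(x_r-x_s)^{-1},\qquad \eta_q=\sum_{r=1}^m w_rx_r^q .
$$

Then $\eta_q$ is the coefficient of $x^{m-1}$ in the polynomial interpolating $x^q$ at these points. Hence,

$$
\eta_0=\dots=\eta_{m-2}=0,\qquad\eta_{m-1}=1. \tag{15}
$$

For a nonempty proper subset $S$, the sum $\sum_{r\in S}w_r$ is a nonzero rational function of the points. Indeed, as a function of $x_s$ with $s\notin S$, it has a pole at each $x_r$ with $r\in S$. We choose the points so that none of these finitely many sums is zero.

Let $g_{nr}(t)$ be the vector with entries $t^{\alpha_{ni}}x_r^{i-1}$, $i=1,\dots,m$, where $t^\infty=0$. Define

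$$
\underline Y(t)=t^{-1}\sum_{r=1}^m w_r\,g_{1r}(t)\circ\cdots\circ g_{Nr}(t). \tag{16}
$$

Normalizing the $g_{nr}(t)$ gives $\theta(t)$. Their lengths lie between 1 and a constant, so $|d_r|\asymp t^{-1}$ and $\Delta=O(t^{-1})$. The $(1,\dots,1)$ entry of $\underline Y_S(t)$ is $t^{-1}\sum_{r\in S}w_r$, so $\Delta\asymp t^{-1}$.

The matrix $A_n(t)$ is the product of $\operatorname{diag}(t^{\alpha_{n1}},\dots,t^{\alpha_{nm}})$, a fixed nonsingular Vandermonde matrix, and a diagonal matrix that is bounded together with its inverse. This proves (14).

For a position $(i_1,\dots,i_N)$, put $q=\sum_n(i_n-1)$ and $e=\sum_n\alpha_{ni_n}$. The entry of $\underline Y(t)$ in this position is $t^{e-1}\eta_q$. It is zero if $q\le m-2$. If $q\ge m-1$, the indices can be lowered to a critical tuple, so $e\ge1$. Thus $\underline Y(t)$ converges to the array with entries

$$
x_{i_1\cdots i_N}=\begin{cases}\eta_q&\text{if }e=1,\\ 0&\text{otherwise.}\end{cases} \tag{17}
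$$

We take this array as $\underline X$. The criterion is the sum of $t^{2(e-1)}\eta_q^2$ over the positions with $e>1$, which decreases to zero. Since $\underline Y(t)$ is bounded and $\Delta\to\infty$, the factors form one group.

Now let $\alpha$ be tight, and fix a mode $n$. For each $i$, choose a critical tuple with $i_n=i$ and $e=1$, and consider the mode-$n$ fiber of $\underline X$ through this position. By (15) and (17), its $i$th entry is 1 and its earlier entries are 0. These $m$ fibers are independent. Hence, every mode-$n$ unfolding of $\underline X$ has rank $m$.

Suppose that an optimal solution exists, with matrices $P_n$ and weights $c_r$. It fits exactly, because $\inf f=0$. By the ranks of the unfoldings, all $P_n$ are nonsingular and all $c_r$ are nonzero. We now use the eigenvector argument of Leurgans, Ross, and Abel (1993).

Choose vectors $u_3,\dots,u_N$ and $u^*$ with $P_n'u_n=(1,\dots,1)'$ and $P_3'u^*=(1,2,\dots,m)'$. Let $X_1$ and $X_2$ be the matrices obtained by contracting $\underline X$ with $(u_3,u_4,\dots,u_N)$ and $(u^*,u_4,\dots,u_N)$, respectively. Then $X_1$ is nonsingular, and

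$$
X_2X_1^{-1}=P_1\operatorname{diag}(1,\dots,m)P_1^{-1}.
$$

The same contractions of $\underline Y(t)$ have the form $Y_j(t)=A_1(t)\Lambda_j(t)A_2(t)'$, with $\Lambda_j(t)$ diagonal. For small $t$, the matrix $Y_1(t)$ is nonsingular, so the columns of $A_1(t)$ are a basis of eigenvectors of $Y_2(t)Y_1(t)^{-1}$. This matrix converges to $X_2X_1^{-1}$, whose eigenvalues are simple. Hence, the columns of $A_1(t)$ converge, up to order and sign, to those of $P_1$.

It follows that $\sigma_m(A_1(t))$ stays away from zero. But $\alpha_{1m}\ge1$ by (13), which contradicts (14). □

The two theorems together identify the slowest possible decay.

**Corollary 2.** *Let $\beta$ be a profile for $m\ge2$. The following statements are equivalent.*

(i) *The profile $\beta$ is admissible.*

(ii) *For some array and some $R$, there is no optimal solution, and there is a minimizing sequence with a group $G$ of $m$ factors such that $\sigma_i(A_{n,G})\ge c\,\Delta_G^{-\beta_{ni}}$ for all $n$ and $i$ and a constant $c>0$.*

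*In* (ii), *one may take $R=m$ and an array of size $m\times\cdots\times m$.*

Proof: If (ii) holds, then (11) gives (13). If (i) holds, apply Theorem 2 to the tight profile provided by Lemma 5. □

**Corollary 3.** *Positive integers $\rho_1,\dots,\rho_N$ are the limiting ranks of a group of $m$ factors, in a minimizing sequence for some array without an optimal solution, if and only if $\sum_n(\rho_n-1)\le m-2$.*

Proof: Necessity is (12). For sufficiency, put $k=m-1-\sum_n(\rho_n-1)\ge1$ and

$$
\alpha_{ni}=\min\{1,\ \max(0,i-\rho_n)/k\}.
$$

A critical tuple satisfies $\sum_n(i_n-\rho_n)=k$, so $\alpha$ is admissible. To check tightness, fix $n$, an index $i_n=i$, and another mode $l$. There are three cases.

- If $i\le\rho_n$, take $i_l=m+1-i$ and all remaining indices equal to 1.
- If $\rho_n<i\le\rho_n+k$, take $i_l=\rho_l+k-(i-\rho_n)$ and $i_j=\rho_j$ in all remaining modes.
- If $i>\rho_n+k$, then $m-i<\sum_{j\ne n}(\rho_j-1)$. Take any critical tuple with $i_j\le\rho_j$ for all $j\ne n$.

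In each case the tuple is critical and the left-hand side of (13) is at most 1, so equality holds. Theorem 2 now applies. The limit of $A_n(t)$ has rank $\rho_n$, because exactly $\rho_n$ exponents in mode $n$ are zero. □

For $N=3$, the condition is $\rho_1+\rho_2+\rho_3\le m+1$. The examples of Stegeman and De Lathauwer (2011) with three and four factors are therefore extremal. Limiting ranks $(2,2,2)$, which they obtained with six factors, occur with five and cannot occur with fewer. For five factors, the profile is $(0,0,1,1,1)$ in each mode. The $5\times5\times5$ array has $x_{ijk}=\eta_{i+j+k-3}$ if exactly one index exceeds 2, and zeros elsewhere.

## 5. Conclusions and Discussion

We have determined how far the near rank deficiency found by Krijnen et al. (2008) extends. In every group of diverging factors, the product of singular values belonging to any critical tuple is $O(1/\Delta_G)$. By Corollary 2, these inequalities contain all that can be said in general about upper bounds by powers of $\Delta_G$. They allow the loss of rank to be shared among the modes in any way. One matrix may lose only a single dimension, but then the factors become proportional in every other mode.

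The bounds remain informative when there are more factors than rows in every mode, where the smallest singular values are identically zero. For example, if six factors form a group for a $4\times4\times4$ array, their limiting ranks sum to at most 7, whereas matrices of this size allow a sum of 12. This suggests monitoring the intermediate singular values within a suspected group, together with the smallest ones.

The quantity $\Delta$ in (4) cannot be replaced by the smallest magnitude. Two two-factor degeneracies in orthogonal subspaces give a three-way sequence with $R=4$, a bounded sum, four diverging magnitudes, and $\sigma_2(A_n)\ge1$ in each mode.

Also, a single group may diverge on several scales. For $m\ge3$, replace $x_2$ by $x_1+t$ in (16), and choose the other points generically. The $\eta_q$ are polynomials in the points, so $\underline Y(t)$ still converges, and the factors still form one group. Two magnitudes now have order $t^{-2}$ and the others have order $t^{-1}$. The exact relation obtained by dividing by the largest magnitude involves only the first two factors, while Theorem 1 constrains all of them.

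Our results have limitations. The proof of Theorem 1 gives no explicit value for $\kappa$. The arrays in Theorem 2 have $\inf f=0$ and size $m$ in every mode, and we do not claim that every tight profile occurs in smaller sizes or on an open set of data. Finally, Theorem 2 provides one minimizing sequence for each profile. Which of these profiles are produced by alternating least squares is a separate question.
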